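# Productive Actual Causation at Unbounded Depth: A Sharp Treewidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Productive actual causation, introduced by Lee and Bareinboim, is recursive: testing one cause requires testing others in counterfactual submodels. Its authors give a polynomial-time algorithm when both the in-degree $k$ and the path length $L$ are bounded, and ask whether the general problem lies in $\Sigma_2^P$. We remove the bound on path length and answer the question, for finite acyclic models with tabulated equations. Let $n$ be the number of variables, $d$ the largest domain size, and $t$ the treewidth of the moral graph of the outcome's ancestors. For fixed $t$ and $d$, we decide causation in linear time at any depth. The dependence on the parameters is a tower of exponentials of height $\min(t,L)+\log^*(t+d)+O(1)$. This is nearly optimal in $t$: the problem is PSPACE-complete already for binary models with $k\le 4$ and $t\le\log^* n+O(1)$. Unless P = PSPACE, the best tower height for binary models is therefore $(1+o(1))t$. Unless PSPACE $=\Sigma_2^P$, the problem is not in $\Sigma_2^P$.

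## 1 INTRODUCTION

When a controller fails after thousands of steps, did an early sensor reading cause the failure? When a record leaves a long processing pipeline corrupted, which stage is responsible? In such systems few variables interact at any one time, but causal chains are long.

Lee and Bareinboim [2026] propose *productive actual causation* for questions about particular outcomes. Their definition asks for counterfactual dependence (C1), a path whose intermediates are themselves causes (C2), and an asymmetry between the actual and the alternative value (C3). Their main theorem [Thm. 4.2] decides it in time $O(n^2d^{O(k^L)})$. This is polynomial for fixed $k$ and $L$, but the outcome then has at most $1+k+\dots+k^L$ ancestors. The theorem thus gives no polynomial bound for general models in which the outcome has a long history.

**Depth versus width.** The following example separates the two.

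**Example 1.1** (Controller)**.** A controller has $w$ binary variables per time step, and each equation reads only the current and the previous step. The outcome $Y$ is a variable of the last step. The path length can grow linearly with the horizon, which makes the bound $d^{O(k^L)}$ doubly exponential. The moral graph has treewidth less than $2w$ at every horizon. □

Small width does not obviously help. Condition C3 negates C2 in a submodel, and C2 invokes C3 again, so quantifier alternations accumulate with depth. Courcelle's theorem [Courcelle, 1990] handles one fixed logical sentence and does not cover this recursion. For quantified Boolean formulas (QBFs), unbounded alternation is PSPACE-complete even at constant treewidth [Atserias and Oliva, 2013].

**Prior results.** For Halpern–Pearl causation, checking a cause is $\Sigma_2^P$-complete under the original definition [Eiter and Lukasiewicz, 2002] and $D_2^P$-complete under the updated one [Aleksandrowicz et al., 2017]. Eiter and Lukasiewicz [2006] give tractable cases for causal trees and for layered and decomposable graphs. Recent work treats fault trees [Caltais et al., 2026] and the enumeration of causes [Woydt et al., 2026]. None of these definitions is recursive. For productive causation, the only bounds we know of are the theorem above and membership in PSPACE [Lee and Bareinboim, 2026, Lem. E.2].

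**Related techniques.** We use the composition method for monadic second-order logic [Feferman and Vaught, 1959, Makowsky, 2004] and the replacement of subgraphs by equivalent ones [Arnborg et al., 1993]. The closest precedent for our algorithm is Bodlaender [1993], who solves PSPACE-complete path-forming games in linear time at bounded treewidth. Nested tables also appear in the QBF algorithm of Chen [2004]. Our lower bound encodes choices by a chain of diamonds, as in the reduction to Geography of Schaefer [1978]. It trades width for quantifier blocks, an idea due to Pan and Vardi [2006] and developed by Atserias and Oliva [2013] and Fichte et al. [2020].

**Our approach.** The variables fixed by nested applications of C3 lie on a single directed path. In an acyclic graph, that path can pass through each variable of a separator only once. The recursion may therefore be arbitrarily deep, but it changes sides only a bounded number of times. We summarize each side by a table with one layer per change of side, and we show that each layer costs a full exponential. Our contributions are as follows.

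1. We decide productive causation in linear time for bounded treewidth and domain size, with no restriction on depth (Thm. 4.1). Allowing a bounded number of equations with large domains gives a polynomial-time class that strictly contains that of Lee and Bareinboim (Cor. 4.2).
2. We prove PSPACE-completeness for binary models of in-degree at most 4 and treewidth at most $\log^*n+O(1)$. With unbounded domains, constant treewidth suffices (Thm. 4.4).
3. Assuming P ≠ PSPACE, we determine the optimal tower height for binary models up to an additive $\log^*t+O(1)$ (Cor. 4.5).

Table 1: Complexity of productive causation. Here $c$ is an absolute constant and $\varepsilon>0$ is fixed.

| Models | Lee and Bareinboim | This paper |
|---|---|---|
| $k,L$ bounded | polynomial | polynomial (case of Cor. 4.2) |
| $t,d$ bounded | in PSPACE | linear |
| binary, $t\le(1-\varepsilon)\log^*n$ | in PSPACE | polynomial |
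| binary, $k\le4$, $t\le\log^*n+c$ | in PSPACE | PSPACE-complete |
| $k\le4$, $t\le c$, any $d$ | in PSPACE | PSPACE-complete |

**Paper organization.** Sec. 2 fixes the definitions. Sec. 3 shows how to summarize one side of a separator. Sec. 4 states the algorithm and the lower bounds, and Sec. 5 lists what remains open. All proofs are in App. A.

## 2 BACKGROUND

### 2.1 STRUCTURAL CAUSAL MODELS

We fix the exogenous context and substitute it into the equations. A *model* $\mathcal M$ then has $n$ variables with finite domains. Each variable has a list of parents and an equation, given as a table. The graph $G(\mathcal M)$, with edges from parents to children, is acyclic. We write $k$ for its maximum in-degree, $L$ for its longest path length, $d$ for the largest domain size, and $\|\mathcal M\|$ for the input size. Running times refer to a word RAM.

An *event* is a pair $(V,v)$ of a variable and one of its values. An *intervention* is a set $I$ of events with at most one event per variable. The submodel $\mathcal M_I$ replaces the corresponding equations by constants, and $V_I$ is the value of $V$ in it. A later intervention on a variable overrides an earlier one.

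### 2.2 PRODUCTIVE ACTUAL CAUSATION

The outcome $Y=y$ is fixed throughout, including in submodels. A *query* asks whether a variable $X\ne Y$, at its actual value, is a cause in the following sense.

**Definition 2.1** (Productive Actual Causation [Lee and Bareinboim, 2026, Def. 3.3])**.** Let $Z\neq Y$ be a variable of a model $\mathcal N$. An *alternative* is a non-actual value $z'$ of $Z$. An *eligible witness* for $z'$ is an assignment $\mathbf w$ to a set $\mathbf W$ of variables other than $Z$ and $Y$, each of which keeps its value when $Z$ is set to $z'$. Consider three conditions.

- **C1.** $Y_{z',\mathbf w}\ne y$. Moreover, every assignment to a proper subset of $\{Z\}\cup\mathbf W$ yields $Y=y$, provided it gives $Z$ the value $z'$ if it assigns $Z$.
- **C2.** Some directed path from $Z$ to $Y$ in $G(\mathcal N)$ has the property that each intermediate $P$ lies outside $\mathbf W$, changes value under $(z',\mathbf w)$, and is a cause in $\mathcal N$.
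- **C3.** $Z$ is not productive in $\mathcal N_{Z=z'}$.

The variable $Z$ is *productive* if some alternative and eligible witness satisfy C1–C2. It is a *cause* if some alternative and eligible witness satisfy C1–C3.

**Two readings.** Lee and Bareinboim use the words "is a cause" in C2 in two ways. In their definition, $P$ must be a cause with alternative $P_{z',\mathbf w}$ and the same witness $\mathbf w$. We call this the *inherited* reading. In their algorithm, and hence in their main theorem, $P$ may use any alternative and witness. We call this the *fresh* reading.

The readings differ. Take $X_1=X_2=1$, $P=X_1\vee X_2$ and $Y=P$. The only witness for $X_1$ that satisfies C1 is $X_2=0$, and this witness is not minimal for $P$. So $X_1$ is a cause only under the fresh reading. **All our results hold under both readings.**

### 2.3 TREEWIDTH AND TOWERS

The *moral graph* joins two variables whenever they occur in a common equation, as output or argument. A *tree decomposition* is a tree of vertex sets, called bags. Every edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one, and *treewidth* is the least possible width. We write $t$ for the treewidth of the moral graph of the model restricted to $Y$ and its ancestors.

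Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Put $\mathrm{tow}(h)=\exp_h(1)$, with $\mathrm{tow}(h)=1$ for $h<0$. Let $\log^*x$ be the least $h\ge0$ with $\mathrm{tow}(h)\ge x$. Logarithms are binary.

## 3 CAUSATION ACROSS A SEPARATOR

### 3.1 ISOLATING THE RECURSION

We encode a query as a relational structure whose elements are the variables, events and table rows. Binary relations link each event to its variable, and each row to its argument events and its output event. Unary relations mark the three sorts, the variable $X$, and the event $(Y,y)$. The vocabulary does not depend on $k$ or $d$. Monadic second-order (MSO) formulas quantify over elements and sets of elements.

An event is *below* an event $a$ if its variable is a strict descendant, in $G(\mathcal M)$, of the variable of $a$. If a set $A$ tells us which events pass C3, the rest of Def. 2.1 is expressed by a fixed formula.

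**Lemma 3.1** (One step)**.** *For each reading there are MSO formulas $\theta(I,A,a)$ and $\kappa(A)$, independent of the model, with the following properties.*

*(a) For arbitrary sets of events $I$ and $A$, the truth of $\theta(I,A,a)$ depends on $A$ only through the events below $a$. Hence the recursion*
$$a\in\mathcal A(I)\iff\neg\,\theta\big(I\cup\{a\},\ \mathcal A(I\cup\{a\}),\ a\big)\tag{1}$$
*defines a unique set of events $\mathcal A(I)$ for every set of events $I$.*

*(b) $X$ is a cause in $\mathcal M$ if and only if $\kappa(\mathcal A(\emptyset))$ holds.*

### 3.2 PIECES

**Definition 3.2** (Piece)**.** A *piece* $H$ is a set of variables with a distinguished list of *boundary* variables, each labeled with a positive integer called its *level*. It contains equations, over its own variables, for all non-boundary variables and for some boundary variables. Its graph is acyclic, and every nonempty directed path between boundary variables ends at a lower level than it starts. The marks for $X$ and $(Y,y)$ accompany the equations of these variables.

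The *interface* of $H$ records the domains and levels of the boundary variables, which of them have equations in $H$, and which of the two marks $H$ carries. Pieces $H$ and $K$ are *complementary* if their boundary domains and levels agree, and each boundary equation and each mark belongs to exactly one of them. Identifying their boundaries gives a model $H\oplus K$. It is acyclic, because levels fall between consecutive visits of a path to the boundary.

The *rank* $\mathrm{rk}(V)$ of a variable is the highest level it reaches within its piece by a path of length at least zero. The rank is $0$ if it reaches no boundary variable. An event has the rank of its variable. For an event $a$ of $H$, let $\mathrm{Later}(a)$ consist of the events of $H$ that have smaller rank than $a$ or are below $a$ in the graph of $H$. Rank does not increase along edges, so repeatedly passing to a later event must terminate.

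**Lemma 3.3** (Crossing)**.** *Let $a$ be an event of $H$. Every event below $a$ in $H\oplus K$ either belongs to $\mathrm{Later}(a)$ or is an event of $K$ of rank less than $\mathrm{rk}(a)$.*

A single evaluation of $\theta$ or $\kappa$ is handled by the standard composition theorem. We regard the argument $a$ as a singleton set, so that a piece is annotated with three sets of events $I,A,J$. Annotations are combined by union when pieces are glued.

**Lemma 3.4** (Composition; cf. Makowsky, 2004)**.** *Fix a boundary of $b$ variables with domain sizes at most $d$. There is a set $\mathcal T$ of size at most $\exp_{O(1)}(b+d)$ and a map $\mathrm{tp}(H,I,A,J)\in\mathcal T$ such that the truth values of $\theta$ and $\kappa$ on two glued annotated pieces depend only on their types $\alpha,\alpha'$. These values, written $\theta[\alpha,\alpha']$ and $\kappa[\alpha,\alpha']$, are defined on all of $\mathcal T^2$. They and $\mathcal T$ are computable in time $\exp_{O(1)}(b+d)$. The type of a piece with $\nu$ elements is computable in time $2^{O(\nu)}\exp_{O(1)}(b+d)$.*

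### 3.3 SUMMARIES

**Key idea.** Consider an event of rank $j$ in $H$. By Lem. 3.3, evaluating it requires the C3 verdicts in $K$ only at ranks below $j$. Those verdicts depend on the interventions made so far in $H$, but only through information of still lower rank. So $K$ can describe itself by a table that lists its type in response to each lower-rank description of $H$.

Put $\mathcal T_0=\{*\}$, and let $\mathcal T_{j+1}$ be the set of all functions from $\mathcal T_j$ to $\mathcal T$. For a piece $H$ and a set $I$ of its events, we define a description $\tau_j(H,I)\in\mathcal T_j$. For each $\sigma\in\mathcal T_j$, we also define a set $A_j(H,I,\sigma)$ of events of rank less than $j$.

Start with $\tau_0=*$ and $A_0=\emptyset$. For $\sigma\in\mathcal T_j$, let
$$\tau_{j+1}(H,I)(\sigma)=\mathrm{tp}\big(H,\,I,\,A_j(H,I,\sigma),\,\emptyset\big).\tag{2}$$
For $\sigma\in\mathcal T_{j+1}$ and an event $a$ of rank at most $j$, write $I'=I\cup\{a\}$. Put $a$ in $A_{j+1}(H,I,\sigma)$ exactly when
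$$\neg\,\theta\Big[\mathrm{tp}\big(H,\,I',\,A_{j+1}(H,I',\sigma)\cap\mathrm{Later}(a),\,\{a\}\big),\ \ \sigma\big(\tau_j(H,I')\big)\Big].\tag{3}$$
This is well-founded, since (3) consults $A_{j+1}$ only at later events.

**Definition 3.5** (Summary)**.** Let $\ell$ be the highest level in $H$, or $0$ if the boundary is empty. The *summary* of $H$ consists of its interface, $\tau_{\ell+1}(H,\emptyset)$ and $\tau_{\ell+2}(H,\emptyset)$.

**Proposition 3.6** (Summaries determine the verdict)**.** *For complementary pieces $H$ and $K$, whether $X$ is a cause in $H\oplus K$ depends only on their summaries.*

The number of summaries is bounded in terms of the boundary alone. The size, depth and interior domains of the pieces play no role.

## 4 ALGORITHM AND COMPLEXITY

By Prop. 3.6, we may replace a piece by any other with the same summary. Alg. 1 does so along a tree decomposition, storing one piece per summary.

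**Algorithm 1** DECIDE$(\mathcal M,X,Y,y)$

```
1: delete all variables other than Y and its ancestors
2: if X was deleted then return false
3: compute a rooted binary tree decomposition of width t
4: assign each equation to one node whose bag contains its variables
5: for each node v, children first do
6:     H_v ← union of the bag S_v, the equations assigned to v,
             and the pieces R_u of its children, with boundary S_v
7:     if no stored piece has the summary of H_v then store H_v
8:     R_v ← a copy of the stored piece with that summary,
             with boundary S_v and new non-boundary variables
9: evaluate Def. 2.1 on R_root by exhaustive search
```

**Walkthrough.** Let $\lambda(V)$ be the length of the longest path from $V$ to $Y$ in the input. In line 6, a variable of the bag has level $i$ if its value of $\lambda$ is the $i$-th smallest distinct value in that bag. There are at most $\min(t,L)+1$ levels. Line 8 preserves the verdict. A new piece is stored only when a new summary appears, so the size of all pieces is bounded independently of $n$.

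**Tractability.** This gives our main theorem.

**Theorem 4.1** (Linear time at any depth)**.** *There is an absolute constant $c$ such that, under either reading, Alg. 1 decides whether $X$ is a cause of $Y=y$ in time*
$$O(\|\mathcal M\|)+\mathrm{tow}\big(\min(t,L)+\log^*(t+d)+c\big)\cdot n.$$
*In particular, the time is linear for fixed $t$ and $d$, whatever the value of $L$.*

The bound of Lee and Bareinboim is also polynomial in $d$. We retain this feature when only a bounded part of the model has large domains.

**Corollary 4.2** (Large domains)**.** *Suppose that, among the equations of $Y$ and its ancestors, at most $r$ mention a variable with more than $d_0$ values. Then causation is decidable in time $O(\|\mathcal M\|)+g(t,d_0,r)\,(n+d^{O(r)})$, for a computable function $g$.*

For fixed $k\ge2$ and $L$, the outcome has $O(k^L)$ ancestors, so both $t$ and $r$ are $O(k^L)$. Cor. 4.2 therefore covers every class covered by their theorem, with an exponent of $d$ of the same order. It also covers Ex. 1.1 for fixed $w$. Its constant factor is much larger, so direct enumeration remains preferable when there are few ancestors.

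**Hardness.** Let $\Phi=\exists z_1\forall z_2\cdots\forall z_m\,\varphi$ be a strictly alternating QBF, with $m\ge2$ even. The model $\mathcal M_\Phi$ has three binary roots $T_0=B_0=B_1=1$. For $1\le i\le m$ it has binary variables
$$P_i^0=T_{i-1},\qquad P_i^1=T_{i-1},\qquad T_i=P_i^0\ \mathrm{xor}\ P_i^1,\qquad E_i=P_i^0\wedge P_i^1.\tag{4}$$
An *evaluator* computes the binary variable $Q=\varphi(P_1^0,\dots,P_m^0)$. It may be any acyclic network of new variables that read only one another and the $P_i^0$. Set $E_{m+1}=T_m\wedge Q$.

For $\gamma\in\{0,1\}$, a chain of OR gates collects the $E_i$ with $i\equiv\gamma\pmod 2$, in any order. The first node copies one $E_i$, and each later node is the OR of its predecessor and one more $E_i$. Call the last node $O_\gamma$. Finally,
$$Y=(O_0\vee B_0)\wedge(O_1\vee B_1).\tag{5}$$
This gate is a monotone relative of the multiplexer of Lee and Bareinboim [2026, Ex. D.2].

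Testing C3 for $P_i^b$ fixes that variable to $0$. This records the choice $z_i=b$ and activates the next stage. The negation in C3 passes the turn to the other player.

**Proposition 4.3** (Simulating quantifiers)**.** *Under either reading, $T_0$ is a cause of $Y=1$ in $\mathcal M_\Phi$ if and only if $\Phi$ is true.*

It remains to make the model narrow. One extra quantifier block reduces the evaluator's memory from $p$ bits to $O(\log p)$ bits (Lem. A.1). It costs one more pass of the chain (4) along the evaluator, which adds one variable to each bag. After about $\log^*n$ passes, the memory is constant.

**Theorem 4.4** (PSPACE-completeness)**.** *Under either reading, deciding productive causation is PSPACE-complete. There is an absolute constant $c$ such that it remains so on each of the following classes:*

*(a) binary models with $k\le4$ and $t\le\log^*n+c$;*

*(b) models with $k\le4$, $t\le c$ and unrestricted domains.*

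Hence the problem is in $\Sigma_2^P$ only if PSPACE $=\Sigma_2^P$. Part (b) shows that tractability at bounded treewidth requires some restriction on domains, unless P = PSPACE.

**Corollary 4.5** (Sharp threshold)**.** *For every fixed $\varepsilon>0$, causation is decidable in polynomial time on binary models with $t\le(1-\varepsilon)\log^*n$. There is an absolute constant $c'$ such that, unless P = PSPACE, no algorithm decides it on binary models in time $\mathrm{tow}(t-c')\,\|\mathcal M\|^{O(1)}$.*

## 5 CONCLUSION

Long causal chains do not by themselves make productive causation intractable. With bounded treewidth and domains, it is decidable in linear time at every depth. For binary models, it passes from polynomial time to PSPACE-completeness at treewidth $(1+o(1))\log^*n$. Alg. 1 serves to classify the problem, and its constants rule out direct use. Two questions remain: whether the additive $\log^*t$ in the tower height is necessary, and which restrictions on the equations lead to practical algorithms.

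## A PROOFS

### A.1 SEPARATORS

*Proof of Lem. 3.1.* Edges, descendants and directed paths are MSO-definable in our encoding. So is the graph of $\mathcal M_I$, which omits the edges into fixed variables. The solution of $\mathcal M_I$ is the unique set that has one event per variable, contains $I$, and obeys every row of every unfixed variable. Overriding one intervention by another is also definable. Thus counterfactual values, eligibility and C1 in $\mathcal M_I$ are expressed by fixed MSO formulas.

For an event $e=(Z,z')$, let $\psi(I,A,e)$ say that there is a set $C$ of events, containing $e$, with two properties.

1. Every member of $C\setminus\{e\}$ is below $e$ and belongs to $A$.
2. For each $(P,p)\in C$, we have $P\ne Y$, the value $p$ is an alternative in $\mathcal M_I$, and some eligible witness $\mathbf w$ satisfies C1 for it. Moreover, there is a path from $P$ to $Y$ in $G(\mathcal M_I)$ on which each intermediate $V$ lies outside the witness set, changes under $(p,\mathbf w)$, and has an event in $C$.

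For the inherited reading, we further require that one $\mathbf w$ serves all of $C$, and that the event of $V$ used in property 2 is $(V,V_{p,\mathbf w})$. Both versions are MSO formulas.

Let $I$ be an intervention. Suppose $A$ is *correct below $e$*: an event $(P,p)$ below $e$, with $P\neq Y$, is in $A$ exactly when $P$ is not productive in $(\mathcal M_I)_{P=p}$. We claim that $\psi(I,A,e)$ then holds exactly when $z'$ is an alternative satisfying C1–C2 in $\mathcal M_I$ with some eligible witness.

If $\psi$ holds, induction in reverse topological order shows that every member of $C$ satisfies C1–C2, and every member other than $e$ also satisfies C3. Conversely, let $C$ consist of $e$ and all events below $e$ that, as alternatives, satisfy C1–C3 with an eligible witness. Under the inherited reading, use the witness of $e$ throughout. This set has both properties.

Let $\theta(I,A,a)$ say that $\psi(I,A,e)$ holds for some event $e$ of the same variable as $a$. Let $\kappa(A)$ say that $\psi(\emptyset,A,e)$ holds for some event $e\in A$ of $X$. In $\psi$, the set $A$ occurs only in property 1. This proves (a).

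For (b), let $a=(Z,z)$ with $Z\ne Y$. Let $I$ be an intervention that fixes neither $Z$ nor any descendant of $Z$. We show, in reverse topological order, that $a\in\mathcal A(I)$ exactly when $Z$ is not productive in $\mathcal M_{I\cup\{a\}}$. The intervention $I'=I\cup\{a\}$ fixes no strict descendant of $Z$. By induction, $\mathcal A(I')$ is correct below $a$ for $\mathcal M_{I'}$. So $\theta(I',\mathcal A(I'),a)$ expresses that $Z$ is productive in $\mathcal M_{I'}$, and (1) gives the assertion.

In particular, $\mathcal A(\emptyset)$ records C3 correctly in $\mathcal M$. Hence $\kappa(\mathcal A(\emptyset))$ expresses C1–C3 for $X$. □

*Proof of Lem. 3.3.* On any directed path in $H\oplus K$, the first boundary variable has the highest level, and the portion leading to it lies in one piece. Ranks are therefore the same whether computed in a piece or in $H\oplus K$. In particular, every strict descendant of a boundary variable of level $i$ has rank less than $i$.

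Take a nonempty path from the variable of $a$ to a variable $P$. If all its edges lie in $H$, the events of $P$ are in $\mathrm{Later}(a)$. Otherwise, its first edge in $K$ starts at a boundary variable of level at most $\mathrm{rk}(a)$. Then $\mathrm{rk}(P)<\mathrm{rk}(a)$, which suffices whichever piece contains $P$. □

*Proof of Lem. 3.4.* We recall the standard argument in order to exhibit the bounds. Write $\theta$ and $\kappa$ with a constant number $q$ of set quantifiers, followed by a Boolean combination of atoms of three kinds: $U\subseteq U'$, $|U|=1$, and "the relation $R$ meets $U_1\times\dots\times U_i$." The boundary elements are the boundary variables and their events. There are at most $b(d+1)$ of them.

Once all $q$ sets are chosen in a piece, the depth-$0$ type records:

- the truth values of the atoms;
- the intersection of each set with the boundary;
- whether each set has zero, one or more non-boundary elements.

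There are $2^{O(b(d+1)+1)}$ such records. The records of the two pieces determine all atoms in the glued structure.

With $i+1$ sets left to choose, the depth-$(i+1)$ type is a set of pairs. For each choice of the next set $U$, it contains the pair formed by the boundary part of $U$ and the resulting depth-$i$ type. Let $\mathcal T$ be the set of all formally possible depth-$q$ types. Each depth costs one exponential, which gives the size bound.

A subset of the glued structure is exactly a pair of subsets of the pieces that agree on the boundary. Each quantifier can therefore be evaluated by ranging over pairs of entries of the two types with equal boundary parts. This procedure is defined on all formal types and is correct on those that come from pieces. Finally, the type of a piece is computed by enumerating its $2^{q\nu}$ tuples of sets. □

*Proof of Prop. 3.6.* Let $\mathcal A$ be defined by (1) in $H\oplus K$. Write $H_{<j}$ for the events of $H$ of rank less than $j$, and likewise $K_{<j}$. We prove, for all sets $I_H$ and $I_K$ of events of the respective pieces, that
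$$A_j\big(H,I_H,\tau_j(K,I_K)\big)=\mathcal A(I_H\cup I_K)\cap H_{<j},\tag{6}$$
together with the same identity with $H$ and $K$ exchanged. For $j=0$, both sides are empty.

Assume both identities for $j$. Fix $I_K$ and put $\sigma=\tau_{j+1}(K,I_K)$. We show that the two sides of (6) for $j+1$ agree on each event $a$ of $H$ of rank at most $j$, for all $I_H$. By an inner induction, we may assume this for all events in $\mathrm{Later}(a)$.

Put $I'=I_H\cup\{a\}$ and $A^*=\mathcal A(I'\cup I_K)$. By the inner hypothesis, the first type in (3) equals
$$\mathrm{tp}\big(H,I',A^*\cap\mathrm{Later}(a),\{a\}\big).$$
By (2) and the exchanged identity for $j$, the second type equals
$$\mathrm{tp}\big(K,I_K,A_j(K,I_K,\tau_j(H,I')),\emptyset\big)=\mathrm{tp}\big(K,I_K,A^*\cap K_{<j},\emptyset\big).$$
By Lem. 3.4, condition (3) is therefore equivalent to
$$\neg\,\theta\big(I'\cup I_K,\ A^*\cap(\mathrm{Later}(a)\cup K_{<j}),\ a\big)$$
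in $H\oplus K$. By Lem. 3.3, the set $\mathrm{Later}(a)\cup K_{<j}$ contains every event below $a$. By Lem. 3.1(a), we may replace the middle argument by $A^*$. By (1), the condition now says that $a\in\mathcal A(I_H\cup I_K)$. The exchanged case is symmetric, so (6) holds for all $j$.

All ranks are at most $\ell$. Equations (2) and (6) thus show that
$$\tau_{\ell+2}(H,\emptyset)\big(\tau_{\ell+1}(K,\emptyset)\big)$$
is the type of $H$ annotated with its part of $\mathcal A(\emptyset)$. The symmetric expression gives the corresponding type of $K$. These two types determine $\kappa(\mathcal A(\emptyset))$, and Lem. 3.1(b) finishes the proof. □

### A.2 THE ALGORITHM

*Proof of Thm. 4.1.*

*Step 1: Preprocessing.* In any submodel, a witness containing a non-ancestor of $Y$ violates minimality, because dropping that variable does not change $Y$. Non-ancestors lie on no path to $Y$ and affect no ancestor. By induction along the recursion of Def. 2.1, lines 1–2 preserve the verdict. They take time $O(\|\mathcal M\|)$, as does computing $\lambda$.

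The variables of an equation form a clique in the moral graph. So there are at most $t+1$ of them, and some bag of any tree decomposition contains them all. A decomposition of width $t$ can be found in time $2^{O(t^3)}n$ [Bodlaender, 1996]. It can be made binary with $O(n)$ nodes, and the equations assigned, in time $(t+1)^{O(1)}n$.

*Step 2: Correctness.* Call $R_u$ *pending* if $u$ has been processed and is the root or has an unprocessed parent. The *current model* is the union of the pending pieces with the bags and equations of the unprocessed nodes. Call a variable *exposed* if it lies in an unprocessed bag or on the boundary of a pending piece. We maintain three invariants:

- the current model is acyclic;
- it has the same verdict as the input;
- every nonempty directed path between exposed variables strictly decreases $\lambda$.

They hold initially. Consider the step at node $v$, with bag $S_v$. If $u$ is a child of $v$, a variable of $S_u\setminus S_v$ occurs in no bag outside the subtree of $u$. Its equation therefore lies in $R_u$, and no equation outside $R_u$ mentions it. So the current model is $H_v\oplus K_v$, where $K_v$ consists of $S_v$ and everything outside $H_v$. By the third invariant, both parts are pieces.

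The piece $R_v$ has the summary of $H_v$, so it is complementary to $K_v$. The model $R_v\oplus K_v$ is acyclic, and it has the same verdict by Prop. 3.6. A path in it between exposed variables splits at $S_v$ into two kinds of segments. Segments in $K_v$ existed before and join exposed variables, so they decrease $\lambda$. Segments in $R_v$ join boundary variables, so they decrease the level and hence $\lambda$. The invariants persist. At the end, the current model is $R_{\mathrm{root}}$.

*Step 3: Number of summaries.* Call a quantity *bounded* if it is at most $\exp_{\min(t,L)+O(1)}(t+d)$, with an absolute implied constant. Let $\vartheta\ge4$ bound $|\mathcal T|$ for all boundaries that occur, with $\vartheta\le\exp_{O(1)}(t+d)$. Put $N_0=1$ and $N_{j+1}=\vartheta^{N_j}$, so that $|\mathcal T_j|\le N_j$. The numbers $u_j=2N_j\log\vartheta$ satisfy
$$u_{j+1}\le\vartheta^{N_j+1}\le\vartheta^{2N_j}=2^{u_j}.$$
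Hence $|\mathcal T_j|\le\exp_{j+O(1)}(t+d)$. Summaries use only $j\le\min(t,L)+3$. Numbering the values in each domain, we have $\exp_{O(1)}(t+d)$ interfaces. So the total number $N$ of summaries is bounded.

*Step 4: Size of the pieces.* If all stored pieces have at most $s$ variables, the next $H_v$ has at most $2s+t+1$. At most $N$ pieces are ever stored. Every piece therefore has at most $(t+1)2^{N+1}$ variables. Each table has at most $d^t$ rows, so the number $\nu$ of elements of any piece is bounded.

*Step 5: Work per node.* To compute a summary, tabulate (2) and (3) over all $j$, all $\sigma$, all events $a$ and all sets $I$. Treat smaller $j$ first, and later events first within each $j$. There are at most $2^\nu$ sets $I$, and the cost of an entry is given by Lem. 3.4. The total is bounded. So are the costs of lines 7–9.

*Combined bound.* There are $O(n)$ nodes, and $\exp_h(t+d)\le\mathrm{tow}(h+\log^*(t+d))$ for every $h$. □

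*Proof of Cor. 4.2.* Prune the model and compute a decomposition as above. Call a variable *large* if it has more than $d_0$ values. Set aside the equations that mention a large variable. There are at most $r$ large variables, and the equations set aside mention at most $r(t+1)$ other variables. Add these other variables to every bag, and delete the large variables from all bags.

Run lines 4–8 on the remaining equations. The large variables and the equations set aside stay in $K_v$ throughout. Step 2 still applies, since Prop. 3.6 does not restrict interior domains. Steps 3–5 apply with width $t+r(t+1)$ and domain size $d_0$. In time linear in $n$, we obtain an equivalent model with at most $r$ large variables and at most $g_0=g_0(t,d_0,r)$ others.

This model has at most $\Lambda=(d_0+1)^{g_0}(d+1)^r$ interventions and at most $2^{g_0+r}\le\Lambda$ directed paths. Evaluate Def. 2.1 directly, storing the result for each combination of submodel, candidate, alternative and witness. This takes time $\Lambda^{O(1)}$. □

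### A.3 LOWER BOUNDS

*Proof of Prop. 4.3.* Call the $E_i$ and the nodes of the two OR chains *signals*. To *flip* a binary variable is to set it to its alternative.

*Step 1: Witnesses.* Consider a submodel in which $B_0$, $B_1$ and $Y$ are not fixed, and a binary variable $Z$ other than these three. By (5), any witness satisfying C1 for $Z$ sets some $B_\gamma$ to $0$. We record three facts.

(i) *If $O_0=O_1=0$, then $Z$ fails C1.* Indeed, setting either $B_\gamma$ to $0$ already changes $Y$, which contradicts minimality.

(ii) *Suppose $O_\gamma=1$ and $O_{1-\gamma}=0$, and flipping $Z$ makes $O_\gamma=0$. Then $\{B_\gamma=0\}$ is the unique eligible witness satisfying C1 for $Z$.* It is eligible because $B_\gamma$ is a root. Together with the flip it changes $Y$, and no assignment to a proper subset of $\{Z,B_\gamma\}$ does. A witness satisfying C1 cannot contain $B_{1-\gamma}$, which can change $Y$ alone. So it contains $B_\gamma=0$, and by minimality nothing else. Note that this witness affects no intermediate variable.

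(iii) *A signal with value $0$ fails C1.* Under any witness, $Y$ is nondecreasing in each signal $Z$. So $Y_{Z=1,\mathbf w}=0$ implies $Y_{\mathbf w}=0$, which contradicts minimality.

*Step 2: Positions.* For $\mathbf b=(b_1,\dots,b_i)\in\{0,1\}^i$, with $0\le i\le m$, let $\mathcal N_{\mathbf b}$ be the submodel that fixes $P_j^{b_j}=0$ for each $j\le i$. In it, $T_0=\dots=T_i=1$, and for $1\le j\le i$ we have $P_j^0=b_j$ and $E_j=0$.

If $i<m$, then $P_{i+1}^0=P_{i+1}^1=E_{i+1}=1$. Also $T_{i+1}=0$, and all $P$-, $T$- and $E$-variables of larger index are $0$. If $i=m$, then $E_{m+1}=\varphi(\mathbf b)$.

Call the position *live* if $E_{i+1}=1$. In a position that is not live, $i=m$ and $O_0=O_1=0$. By (i), $T_m$ is then not a cause and $P_m^{b_m}$ is not productive.

*Step 3: Causes in a live position.* Fix a live $\mathcal N_{\mathbf b}$ and let $\gamma\equiv i+1\pmod2$. The signals with value $1$ are exactly those on the path from $E_{i+1}$ to $O_\gamma$. Call this the *lit path*. The following flips all make $O_\gamma=0$.

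- Flipping a signal on the lit path turns off the rest of that path and leaves $O_{1-\gamma}=0$.
- Flipping $P_{i+1}^b$, for $i<m$, gives $\mathcal N_{\mathbf b b}$. There, no $E_j$ other than $E_{i+2}$ can be $1$.
- Flipping $T_i$ makes every $E_j$ equal to $0$. If $i<m$, it changes both $P_{i+1}^0$ and $P_{i+1}^1$.
- Flipping $P_i^{b_i}$, for $i\ge1$, restores the values of the previous position, where $E_i$ is the only $E_j$ equal to $1$. It changes $T_i$ and, if $i<m$, both $P_{i+1}^0$ and $P_{i+1}^1$.

Each of the last three flips turns off the whole lit path. By (ii), all the listed variables have the same unique witness, and each has only one alternative. For these variables, being a cause with the inherited alternative and witness is therefore the same as being a cause. The following four claims thus hold under both readings.

(A) *Every signal on the lit path is a cause.* C1 holds by (ii). C3 holds by (i), applied after the flip. C2 holds along the rest of the lit path, by induction backward from $O_\gamma$.

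(B) *For $i<m$, the variable $P_{i+1}^b$ is a cause in $\mathcal N_{\mathbf b}$ exactly when it is not productive in $\mathcal N_{\mathbf b b}$.* It satisfies C1 by (ii), and C2 along the lit path by (A). The stated condition is C3.

(C) *If $i=m$, then $T_m$ is a cause. If $i<m$, then $T_i$ is a cause exactly when some $P_{i+1}^b$ is.* C1 holds by (ii), and C3 holds by (i). For $i=m$, the lit path gives C2. For $i<m$, every path from $T_i$ to $Y$ passes through some $P_{i+1}^b$, which must be a cause for C2 to hold. If it is one, continuing along the lit path gives C2.

(D) *For $i\ge1$, the variable $P_i^{b_i}$ is productive in $\mathcal N_{\mathbf b}$ exactly when $T_i$ is a cause there.* If $T_i$ is a cause, prepend the edge $P_i^{b_i}\to T_i$ to the path from (C). All its intermediates change and are causes, and C1 holds by (ii). This also settles the case $i=m$, where $T_m$ is always a cause. For the converse with $i<m$, every path from $P_i^{b_i}$ to $Y$ that avoids $T_i$ passes through $E_i$, or through the evaluator and then $E_{m+1}$. Both signals are $0$, so neither is a cause by (iii). A path satisfying C2 must therefore use $T_i$.

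*Step 4: The game.* Let $v(\mathbf b)$ be the truth value of "$T_i$ is a cause in $\mathcal N_{\mathbf b}$." By Step 2, the equivalence in (D) also holds in positions that are not live. Step 2 and (B)–(D) give
$$v(\mathbf b)=\varphi(\mathbf b)\quad(i=m),\qquad v(\mathbf b)=\neg v(\mathbf b0)\vee\neg v(\mathbf b1)\quad(i<m).$$
Since $m$ is even, the value of $v$ at the empty sequence is the truth value of $\Phi$. □

To control the width, we compute $\varphi$ by a *register program*. This is a sequence of instructions on one-bit registers, all initially $0$. An instruction either reads an input bit into a register or is a gate $R_a\leftarrow f(R_b,R_c)$, where $f$ is any binary Boolean function. Each input is read exactly once. The last instruction is a gate, and its value is the output. The next lemma is a version of the width compression credited in Sec. 1.

**Lemma A.1** (Compression)**.** *There is a constant $c_0$ with the following property. Given a program $\Pi$ of length $s$ with $p\ge2$ registers, one can construct in polynomial time programs $\Pi^\exists$ and $\Pi^\forall$ such that*
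$$\Pi(\mathbf z)\iff\exists\alpha\,\forall\beta\ \Pi^\exists(\mathbf z,\alpha,\beta)\iff\forall\alpha\,\exists\beta\ \Pi^\forall(\mathbf z,\alpha,\beta).$$
*Both have $2\lceil\log p\rceil+c_0$ registers and length between $s$ and $c_0s\lceil\log p\rceil$. Both read $\mathbf z$ in the same order as $\Pi$.*

*Proof.* The string $\alpha$ has one bit per gate of $\Pi$, the *claimed value* of that gate. The claimed value of a read instruction is its input bit. The string $\beta$ encodes two register names $\beta_1,\beta_2$, and is read and stored first. The new programs keep an error flag and two bits $v_1,v_2$. The bit $v_j$ holds the latest value claimed for register $\beta_j$, and is initially $0$.

For each instruction of $\Pi$ in turn, read its claimed value. If the instruction is $R_a\leftarrow f(R_b,R_c)$, raise the flag when $(\beta_1,\beta_2)=(b,c)$ and the claim differs from $f(v_1,v_2)$. Then copy the claim into each $v_j$ for which $\beta_j$ names the instruction's destination. This takes $O(\log p)$ instructions and a constant number of scratch registers.

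If all claims are correct, no $\beta$ raises the flag. Otherwise, the operands of the first incorrect gate give a $\beta$ that raises it. Let $\Pi^\exists$ accept when the flag is down and the last claim is $1$. Let $\Pi^\forall$ accept when the flag is up or the last claim is $1$. □

*Proof of Thm. 4.4.* For membership under either reading, evaluate (1) recursively and then evaluate $\kappa$. The recursion has depth at most $n$. Each call stores two sets of events and evaluates a fixed MSO formula, so polynomial space suffices.

For hardness, we reduce from the truth problem for prenex QBFs, which is PSPACE-complete [Stockmeyer and Meyer, 1973]. Write the matrix as a program of length $s\ge2$ with $s$ registers that reads the variables in prefix order.

*Step 1: Constant memory.* Apply Lem. A.1 for $h=\log^*s$ rounds, alternating between its two forms. Adjacent quantifiers of the same kind merge, so the original prefix is followed by $h+1$ blocks:
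$$\exists\alpha_1\quad\forall\beta_1\alpha_2\quad\exists\beta_2\alpha_3\quad\cdots.$$
The register counts satisfy $p_0=s$ and $p_{j+1}=2\lceil\log p_j\rceil+c_0$. Choose a constant $c_1\ge2$ with $c_1\ge2\log c_1+c_0+4$. Put $\mu_0=s$ and $\mu_{j+1}=\max(1,\log\mu_j)$. Then $p_j\le c_1\mu_j$ by induction, because
$$p_{j+1}\le2\log c_1+2\log\mu_j+2+c_0\le c_1\mu_{j+1}.$$
Since $\mu_h=1$, the final program has at most $c_1$ registers. Its length is at least $s$ and at most $s\,(c_0\lceil\log(c_1s)\rceil)^h=s^{1+o(1)}$.

*Step 2: Ordering the prefix.* The original variables are still read in prefix order. Within each new block we may order the variables freely. List the first new block in decreasing order of reading time, the next in increasing order, and so on. The prefix now consists of $h+2$ runs, alternately increasing and decreasing in reading time.

Make the prefix strictly alternating by replacing each $\exists z$ with $\exists z\,\forall\tilde z$, and each $\forall z$ with $\exists\tilde z\,\forall z$. Read the dummy $\tilde z$ into one spare register, immediately before or after $z$, whichever keeps the run monotone. Call the resulting equivalent formula $\Phi$, and its variables $z_1,\dots,z_m$.

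Cut the program at any point, and label each $z_i$ early or late according to when it is read. An increasing run lists its early variables first, and a decreasing run lists its late variables first. The directions alternate, so the whole sequence splits into at most $h+3$ constant stretches. Therefore
$$\text{at most } h+2 \text{ pairs } (z_i,z_{i+1}) \text{ are read on opposite sides of any cut.}\tag{7}$$

*Step 3: The model.* Build $\mathcal M_\Phi$ with one binary evaluator variable per instruction. The variable for the read of $z_i$ copies $P_i^0$. The variable for a gate applies $f$ to the variables that last wrote its operands, using the constant $0$ for an unwritten register. The last of these variables is $Q$. Order each OR chain by the reading time of $z_i$, with $E_{m+1}$ last in its chain.

The model is binary and has polynomial size. The variable $Y$ has four parents, and every other variable has at most two. By Prop. 4.3, the reduction is correct.

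*Step 4: The width.* Form a path of bags, one per instruction, followed by a final bag. The bag of an instruction contains:

- its own evaluator variable, and those that last wrote each register before it;
- the most recent node of each OR chain, both before and after the instruction, where the node collecting $E_i$ is created at the read of $z_i$;
- $T_{i-1},P_i^0,P_i^1,T_i,E_i$, if the instruction reads $z_i$;
- $T_m$, and each $T_i$ with $1\le i<m$ such that the instruction lies strictly between the reads of $z_i$ and $z_{i+1}$.

The final bag contains $Q$, $T_m$, $E_{m+1}$, the most recent node of each chain, the node collecting $E_{m+1}$, and $B_0,B_1,Y$.

The variables of each equation share a bag, and each variable occupies consecutive bags. By (7) and Step 1, every bag has size at most $h+O(1)$. Since $n\ge s$, we obtain $t\le\log^*n+O(1)$. This proves (a).

*Step 5: Large domains.* For (b), use only $h=1$ round of compression and then apply Step 2. The program has $2\lceil\log s\rceil+O(1)$ registers. Let the evaluator variable of each instruction hold the contents of all registers after that instruction. It has $O(s^2)$ values. Its parents are the preceding evaluator variable, if any, and $P_i^0$ when the instruction reads $z_i$. A final binary variable $Q$ extracts the output.

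The tables have polynomial size, and Prop. 4.3 applies. Use the bags of Step 4 with only two evaluator variables each, the current one and its predecessor, and add the parent of $Q$ to the final bag. Since $h=1$, all bags have constant size. □

*Proof of Cor. 4.5.* Suppose $d=2$ and $t\le(1-\varepsilon)\log^*n$. For all sufficiently large $n$, the tower height in Thm. 4.1 is at most $\log^*n-1$. Since $\mathrm{tow}(\log^*n-1)<n$, the running time is polynomial.

For the second claim, take $c'=c+1$, with $c$ from Thm. 4.4. On the class of Thm. 4.4(a), we have $\mathrm{tow}(t-c')\le\mathrm{tow}(\log^*n-1)<n$. An algorithm with the stated running time would thus decide a PSPACE-complete problem in polynomial time. □
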